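\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Inv}{\mathfrak{A}}
\newcommand{\Xtr}{X_{\textrm{train}}}
\newcommand{\Ytr}{Y_{\textrm{train}}}
\newcommand{\ftest}{f_{\textrm{test}}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sq}{sq}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Whitening and Second Order Optimization Can Prevent Generalization\\
Until the Dataset Is Quadratically Large: The Exact Worst Case}
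\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model trained on whitened data cannot see the lengths and angles of the original inputs. Wadia et al.\ (2021) proved that this prevents generalization when the dataset has no more points than its dimension $d$, and predicted little harm for much larger datasets. We determine the worst case harm for large datasets. Consider all tasks that can be learned to error $\epsilon$ from a Gram matrix known to relative precision $\gamma$. We find the exact limit of the worst test error that whitening forces on such a task, as a function of the number of examples. This error stays at chance up to $\frac12d^2\log_2(1/\gamma)/(1-\Ent_2(\epsilon))$ examples, where $\Ent_2$ is the binary entropy, and falls below chance afterwards. The extremal task needs only a constant number of examples without whitening. The same formula holds for learners with the invariance of Newton's method or K-FAC and a Gaussian first layer of any width $h$, with $\gamma$ replaced by $\gamma\sqrt{1+h/d}$. Finally, we give a two layer network that generalizes from $O(h)$ examples under gradient descent, but stays near chance up to $\Omega(hd)$ examples under these second order methods, from the same initialization.
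\end{abstract}

\section{Introduction}

Whitening is a linear change of coordinates that gives the inputs an identity second moment matrix. It is used because it makes optimization better conditioned. In exchange, the learner loses the Euclidean geometry in which the data were recorded.

\citet{wadia} made this loss precise. Their Theorems 2.1.1 and 2.2.1 show that a model with a dense, isotropically initialized first layer, trained by stochastic gradient descent (SGD), sees its inputs only through their Gram matrix $K$. When at most $d$ linearly independent points in $\R^d$ are whitened together, $K$ becomes the identity and generalization is impossible. For larger datasets, their Theorem 3.1.1 shows that whitening removes $d(d+1)/2$ scalars from $K$. That count gives no bound on test error, and they expected the effect to be minimal for $n\gg d$ examples. We replace the count by an exact statement about test error.

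\subsection{Whitening Can Prevent Generalization Far Beyond $n=d$}

Our main result, Theorem~\ref{thm:main}, has two halves. We give one task with well conditioned Gaussian inputs that a network learns from $O(1)$ raw examples, and on which every learner that sees only the whitened Gram matrix stays at chance for order $d^2\log(1/\gamma)$ examples. We then show that no task is worse. The two bounds agree in the leading constant and along the whole learning curve.

Lower bounds from the symmetry of a learner go back to \citet{ng}, and were developed by \citet{li}, \citet{abbe} and \citet{warmuth}. The closest is that of \citet{li}: rotation invariant learners need $\Omega(d^2)$ examples to learn the sign of a certain quadratic form to a small constant error. \citet{zheng} proves related bounds for regression. These tasks are already hard for dense networks on raw data, and the bounds allow errors well below chance. \citet{shamir} used the linear invariance of whitened learners to prove computational hardness. We use the same symmetry principle to isolate the cost of whitening itself, and to compute it.

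\subsection{Second Order Optimization Does the Same at Finite Width}

\citet{wadia} analyze second order methods for linear models and infinitely wide networks, and ask how to relax the width requirement. \citet{amari} compare the risks of preconditioners in linear regression. At finite width, the obstacle is that an ordinary random initialization carries information about the original geometry. \citet{li} avoid this by starting Newton's method from a zero first layer. \citet{yoshida} extend the Gram matrix theorems to preconditioned training, with an initialization that is isotropic in the metric of the preconditioner.

We keep the usual Gaussian initialization and measure what it reveals. A first layer of width $h$ is worth $\frac14d^2\log_2(1+h/d)$ noiseless labels, to leading order. We also show that changing only the optimizer can multiply the sample complexity of a fixed network by order $d$ (Theorem~\ref{thm:same}).

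\section{Data Dependence Under Whitening and Second Order Training}

A \emph{task} is a distribution $P$ of pairs $(x,y)\in\R^d\times\{\pm1\}$, with input marginal $\mu$. A learner receives $n\ge d$ independent examples $(\Xtr,\Ytr)$, including any used for validation, and an independent test input $x$. It outputs a possibly random number $\ftest$. Its error $\err_n(\A,P)$ is the probability that the sign of $\ftest$ differs from the test label $y$. We write
\[
X=[\Xtr,\ x]\in\R^{d\times(n+1)},\qquad K=X^\top X,\qquad F=\Xtr\Xtr^\top .
\]
A \emph{Gram learner} is a randomized function of $(K,\Ytr)$.

Logarithms are to base 2. Entropy $\Ent$ and mutual information $\MI$ are in bits, and $\Ent_2$ is the binary entropy function. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $D_\pm=d(d\pm1)/2$. The letter $C$ denotes absolute constants that may change from line to line.

\subsection{Both Procedures Are Linearly Invariant}

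\begin{definition}[Invariant learner]\label{def:inv}
The class $\Inv_h$ consists of the randomized rules $\A(X,\Ytr,\mu,W^0)$, with $W^0\in\R^{h\times d}$, such that
\begin{equation}\label{eq:inv}
\A(AX,\Ytr,A\mu,W^0A^{-1})\overset{d}{=}\A(X,\Ytr,\mu,W^0)
\end{equation}
for every invertible $A$, whenever $\Xtr$ has rank $d$. Here $A\mu$ is the law of $Ax$. The rule is run with $W^0$ independent of the data and having independent $N(0,\tau^2)$ entries, for a $\tau>0$ of its choice. For $h=0$ there is no $W^0$.
\end{definition}

Access to $\mu$ gives the learner unlimited unlabeled data. As in \citet{wadia}, consider models $f(x)=g_\theta(Wx)$, with any $g_\theta$, any loss that is a function of outputs and labels, and $\theta$ initialized independently of $W$ and the data.

\begin{proposition}\label{prop:inv}
(a) Whiten the inputs using the second moments of the training set, of the full dataset, or of $\mu$. Then run SGD from an isotropic first layer of any width. This learner is in $\Inv_0$.

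(b) Let $W$ have $h$ rows and start at $W^0$. On raw data, update $w=(W,\theta)$ by $w\leftarrow w-\eta B^{-1}\nabla L$, halting if $B$ is singular. Let $B$ be the Hessian, Gauss-Newton, Fisher or K-FAC matrix, or its block diagonal part by layer, optionally plus a multiple of $\diag(I_h\otimes F,I)$. Step sizes may depend on the layer and on loss values. This learner is in $\Inv_h$.
\end{proposition}

\begin{proof}
(a) If $M$ is the whitening transform before applying $A$ and $M'$ the one after, then $O=M'AM^{-1}$ is orthogonal. Multiplying the inputs by $O$ on the left and the initial weights by $O^\top$ on the right leaves all SGD activations unchanged. It also preserves the initial distribution.

(b) Let $J$ be the linear map $(W,\theta)\mapsto(WA,\theta)$. Parameters $w'$ on $AX$ produce the same activations as $w=Jw'$ on $X$. Hence $\nabla L'=J^\top\nabla L$, and $B'=J^\top BJ$ for each listed matrix. For K-FAC and the damping term this follows from $F'=AFA^\top$. Therefore $JB'^{-1}\nabla L'=B^{-1}\nabla L$. Since $J$ is block diagonal by layer, $w=Jw'$ holds at every step.
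\end{proof}

These invariances are known \citep{shamir,martens,li}. We have only kept $W^0$ as an explicit argument.

\subsection{An Invariant Learner Must Infer a Hidden Rotation}

Invariance alone cannot extend the impossibility result of \citet{wadia} by even one point. If $x=(y,g)$ with $g\sim N(0,I_{d-1})$ and $n=d$, the invariant rule $\Ytr^\top\Xtr^{-1}x$ is almost surely correct. A result for larger datasets must therefore depend on the task. Our lower bounds use the following form of the symmetrization argument of \citet{ng} and \citet{li}.

\begin{lemma}\label{lem:hidden}
Let $\mu=N(0,\Sigma)$ with $\Sigma\succ0$, and put $\rho(z)=\E[y\mid x=\Sigma^{1/2}z]$. Define the \emph{hidden rotation model} as follows. Draw $U$ uniformly from $SO(d)$ and independent inputs $z_i\sim N(0,I)$. Given these, independently draw labels $y_i$ with means $\rho(Uz_i)$, and a matrix $V$ with $h$ independent $N(0,\tau^2U^\top\Sigma U)$ rows.

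For $\A\in\Inv_h$, the law of $(\ftest,\Ytr,y)$ on $P$ equals the law of $(f,y_{1:n},y_{n+1})$ in this model, where $f$ is a randomized function of $(z_{1:n+1},y_{1:n},V)$ alone.
\end{lemma}

\begin{proof}
Draw $U$ independently of the data and $W^0$, and apply Eq.~\ref{eq:inv} with $A=U^\top\Sigma^{-1/2}$. Then $z_i=Ax_i$, the labels, and $V=W^0\Sigma^{1/2}U$ have the stated law. The remaining argument $A\mu=N(0,I)$ does not depend on $U$.
\end{proof}

\section{The Cost of Whitening and Second Order Optimization}

\subsection{The Worst Case Test Error}

The cost of losing the geometry depends on how precisely the task needs it.

\begin{definition}[Tasks learnable from raw data]\label{def:tasks}
Fix $\epsilon\in(0,\frac12)$ and a constant $\kappa\ge6/\epsilon$. For $\gamma\in(0,1)$, the class $\mathcal T(d,\gamma,\epsilon)$ consists of the tasks with the following properties.
\begin{enumerate}
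\item[(i)] $\kappa^{-1}I\preceq\E xx^\top\preceq\kappa I$ and $\E\|x\|^4\le\kappa d^2$.
\item[(ii)] Some Gram learner with at most $d^2$ training examples has error at most $\epsilon$ when given $X^\top(I+E)X$ in place of $K$, for each fixed symmetric $E$ with $\|E\|\le\gamma$.
\end{enumerate}
\end{definition}

\begin{theorem}[Main theorem]\label{thm:main}
Define
\[
b=\log\frac{1}{\gamma\sqrt{1+h/d}},\qquad n^\star=\tfrac12d^2b .
\]
Along any sequence of $(d,h,\gamma,n)$ with $d\to\infty$, $b\to\infty$ and $n/n^\star\to\alpha\in(0,\infty)$,
\begin{equation}\label{eq:main}
\sup_{P\in\mathcal T(d,\gamma,\epsilon)}\ \inf_{\A\in\Inv_h}\err_n(\A,P)\ \longrightarrow\
e^\star=\max\Big\{e\in[\epsilon,\tfrac12]:\ 2e\Big[1-\Ent_2\Big(\frac{\epsilon}{2e}\Big)\Big]\le\frac1\alpha\Big\}.
\end{equation}
In particular, the limit is $\frac12$ if and only if $\alpha\le1/(1-\Ent_2(\epsilon))$.
\end{theorem}

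Whitening is the case $h=0$. The quantity $b$ may grow arbitrarily slowly. The infimum is taken after the task is chosen, so the lower bound holds even for learners designed for that task. As $\epsilon\to0$, the curve becomes $\frac12\min(1,1/\alpha)$. As $\alpha\to\infty$, the excess error $e^\star-\epsilon$ is asymptotic to $\sqrt{\epsilon\ln2/\alpha}$.

We derive the theorem from bounds that hold in each fixed dimension.

\subsubsection{A task that whitening makes unlearnable}

Let $\Lambda=\diag(1+i/d)_{i=1}^d$ and $\sq(\phi)=\sgn\sin\phi$. For $\omega>0$ and $\nu\in[0,\frac12)$, the task $P_{\omega,\nu}$ is
\begin{equation}\label{eq:task}
x\sim N(0,\Lambda),\qquad y=\sq\big(\omega\|x\|^2/\sqrt d\big),\ \text{flipped independently with probability }\nu .
\end{equation}
The two classes are alternating spherical shells. Periodic targets are a familiar source of hardness \citep{shamir}; see also the replica analysis of a periodic perceptron by \citet{benatti}.

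\begin{proposition}\label{prop:raw}
Let $f(x)=\theta_1\cos\psi+\theta_2\sin\psi$, where $\psi=\omega\|Wx\|^2/\sqrt d$. Initialize $W$ as a uniformly random orthogonal matrix and $\theta$ at zero. Take one gradient step on the squared loss of $m$ examples from $P_{\omega,\nu}$. This is a Gram learner. Under the distortion in Definition~\ref{def:tasks}(ii), its error tends to $\nu$ as $m\to\infty$, $\omega\to\infty$ and $\omega\gamma\to0$, uniformly in $d$ and $E$.
\end{proposition}

\begin{theorem}\label{thm:lower}
For each $\delta\in(0,1)$ there is an $\ell_0$, depending only on $\delta$, with the following property. Suppose that $d\ge2$, that $\ell:=\log\big(\omega/\sqrt{1+h/d}\big)\ge\ell_0$, and that
\[
d\le n\le(1-\delta)\,\frac{d(d-1)}{2}\,\frac{\ell}{1-\Ent_2(\nu)} .
\]
Then on $P_{\omega,\nu}$ every $\A\in\Inv_h$ satisfies
\[
\MI(\ftest;y\mid\Ytr)\le\delta\qquad\text{and}\qquad\err_n(\A,P_{\omega,\nu})\ge\tfrac12-\delta .
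\]
\end{theorem}

The proofs are in Appendices~\ref{app:shell} and~\ref{app:lower}. The idea is that the labels encode the hidden rotation as efficiently as a random code. They look like fair coins until there are enough of them to locate all $D_-$ of its angles.

For ZCA whitening, $x\mapsto F^{-1/2}x$, the assumptions on the model can be removed.

\begin{corollary}\label{cor:zca}
Assume the hypotheses of Theorem~\ref{thm:lower} with $h=0$, and rotate the inputs of $P_{\omega,\nu}$ by a uniformly random orthogonal $O$. Any algorithm that sees only the ZCA whitened inputs and the training labels has error at least $\frac12-\delta$, on average over $O$.
\end{corollary}

\begin{proof}
ZCA maps $OX$ to $OF^{-1/2}X$. The law of this matrix over $O$ is unchanged when $X$ is replaced by $AX$. The whole procedure is therefore a learner in $\Inv_0$ for the unrotated task.
\end{proof}

This covers convolutional networks, any initialization, and any optimizer. The raw learner of Proposition~\ref{prop:raw} is unaffected by $O$.

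\subsubsection{Labels can restore the lost geometry}

\begin{theorem}\label{thm:upper}
Let $P\in\mathcal T(d,\gamma,\epsilon)$, $\beta\in(0,1)$, and $n=m_0+d^2+T$ with $m_0,T\ge1$. There is a learner $\A\in\Inv_h$, which does not use $\mu$, such that
\[
\err_n(\A,P)\le
\frac{\epsilon\log(1/\beta)+T^{-1}D_+\log(1+C_\kappa2^b)}{2\log\frac{2}{1+\beta}}
+\frac{4\kappa^3d^2}{m_0}+2e^{-d/2},
\]
where $C_\kappa$ depends only on $\kappa$.
\end{theorem}

The learner runs the raw learner under every metric in a finite net. It combines the results with the expert advice algorithm of \citet{vovk} and \citet{cesa}; see Appendix~\ref{app:upper}. The curve in Eq.~\ref{eq:main} is the envelope of their mistake bounds over $\beta$. Theorem~\ref{thm:lower} is what shows that whitening attains this envelope.

\subsubsection{Proof of the main theorem}

The function of $e$ in Eq.~\ref{eq:main} is continuous, increasing, and zero at $e=\epsilon$. Hence $e^\star>\epsilon$, and $\nu:=\epsilon/(2e^\star)<\frac12$.

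\paragraph{Upper bound.} If $e^\star=\frac12$, guess at random. Otherwise $1/\alpha=2e^\star(1-\Ent_2(\nu))$. Apply Theorem~\ref{thm:upper} with $m_0=\lceil d^2\sqrt b\rceil$ and $\beta=\nu/(1-\nu)$. Then $T/n\to1$, and the bound, which does not depend on $P$, tends to
\[
\frac{\epsilon\log\frac{1-\nu}{\nu}+\frac1\alpha}{2\log(2(1-\nu))}
=e^\star\,\frac{\nu\log\frac{1-\nu}{\nu}+1-\Ent_2(\nu)}{1+\log(1-\nu)}=e^\star .
\]

\paragraph{Lower bound.} Fix $p\in(2\epsilon,2e^\star)$ and put $\omega=1/(\gamma b)$. Then $\omega\to\infty$, $\omega\gamma\to0$ and $\ell=b-\log b$. Let $P$ draw from $P_{\omega,\nu}$ with probability $p$, and otherwise return $(0,+1)$.

Property (i) holds because $\E xx^\top=p\Lambda$ and $\E\|x\|^4\le12d^2$. For (ii), take $d^2$ examples and discard those with zero input. Predict $+1$ at zero, and use Proposition~\ref{prop:raw} elsewhere. The error tends to $p\nu<\epsilon$, so eventually $P\in\mathcal T(d,\gamma,\epsilon)$.

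Let $n'$ be the number of nonzero inputs among $n$ training examples. Then $n'/(D_-\ell)\to p\alpha$ in probability, and $p\alpha(1-\Ent_2(\nu))<1$. For every small enough $\delta$, therefore, $n'$ lies in the range of Theorem~\ref{thm:lower} with probability tending to one. Condition on the positions of the zero inputs and on the test input being nonzero. Any $\A\in\Inv_h$ then becomes an invariant learner for $P_{\omega,\nu}$ with $n'$ examples. Hence $\err_n(\A,P)\ge p(\frac12-\delta)-o(1)$, uniformly in $\A$. Let $\delta\to0$ and $p\to2e^\star$. \qed

\subsection{A Bound for Every Labeling of Gaussian Inputs}

Rapidly oscillating labels are not needed for a quadratic cost. In the setting of Lemma~\ref{lem:hidden}, let $\bar\lambda$ be the mean of the eigenvalues $\lambda_i$ of $\Sigma$, and define
\[
\xi=\sup_{U\in SO(d)\setminus\{I\}}\frac{\E|\rho(Uz)-\rho(z)|}{\|U-I\|_F},
\qquad
a(\Sigma)=\frac12\sum_{i=1}^d\log\frac{\bar\lambda}{\lambda_i}.
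\]
Let $e_{\rm rad}=\frac12-\frac12\E\big|\E[\rho(z)\mid\|z\|]\big|$ be the best error attainable from the whitened length $\|z\|$ alone.

\begin{theorem}\label{thm:general}
For $d\ge3$, every task with $\mu=N(0,\Sigma)$ and $\Sigma\succ0$, and every $\A\in\Inv_h$,
\[
\err_n(\A,P)\ge e_{\rm rad}-C\xi\sqrt{\frac{n+h\,a(\Sigma)}{d}} .
\]
\end{theorem}

\begin{proof}
We use the decoupling argument of \citet{russo} and \citet{xu}. Work in the hidden rotation model, and let $\mathcal D=(z_{1:n},y_{1:n},V)$. Given $U$, each row of $V$ has divergence $a(\Sigma)$ from the fixed law $N(0,\tau^2\bar\lambda I)$. The inputs are independent of $(U,V)$, and each label carries at most one bit. Thus $\MI(U;\mathcal D)\le n+h\,a(\Sigma)$.

Let $g_{\mathcal D}(z)\in[-1,1]$ be the mean predicted label, and put $\Phi_{\mathcal D}(U)=\E_z[g_{\mathcal D}(z)\rho(Uz)]$. Then $1-2\err_n=\E\Phi_{\mathcal D}(U)$. For fixed $\mathcal D$, the function $\Phi_{\mathcal D}$ is $\xi$-Lipschitz in Frobenius norm, and its average over $SO(d)$ is at most $1-2e_{\rm rad}$. Every $\xi$-Lipschitz $\Phi$ on $SO(d)$ satisfies $\ln\E e^{t(\Phi-\E\Phi)}\le Ct^2\xi^2/d$ under the uniform law \citep[Chapter 5]{meckes}. The Donsker--Varadhan inequality gives, for all $t>0$,
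\[
2t\,(e_{\rm rad}-\err_n)\le\MI(U;\mathcal D)\ln2+Ct^2\xi^2/d .
\]
Optimizing over $t$ proves the claim.
\end{proof}

\subsection{The Same Network Can Generalize Under Gradient Descent and Fail Under Second Order Training}

Fix integers $k\ge2$ and $k\le r\le d/k^4$. Let $\Pi$ project onto the first $r$ coordinates, and let $t_r$ be the median of $\chi^2_r$. Consider the task
\begin{equation}\label{eq:spiked}
x\sim N(0,\Sigma),\quad\Sigma=\Pi+\sigma^2(I-\Pi),\quad\sigma^2=k^2r/d,\qquad y=\sgn(\|\Pi x\|^2-t_r).
\end{equation}
The label records whether the leading principal components have high energy. Take the two layer network $f(x)=\theta_1\|Wx\|^2+\theta_2$ of width $h=kr$, with independent $N(0,\tau^2)$ initial weights and $\theta^0=(1,-2)$.

\begin{theorem}\label{thm:same}
(a) Let $m\ge k^5r$ and $0<\tau^2\le(kmh\tr\Sigma)^{-1}$. Take one gradient step of size $k^2$ in $W$, on the mean hinge loss of $m$ raw examples. Then train $\theta$ on $m$ further examples, until their mean hinge loss is within $1/k$ of its infimum over $\theta$. The test error is at most $Ck^{-1/8}$.

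(b) For $d\le n\le rd/k$ and any $\tau$, every learner in $\Inv_h$ has test error at least $\frac12-Ck^{-1/2}$.
\end{theorem}

The second stage in (a) is convex, so subgradient descent reaches its stopping condition. Part (b) covers the same network and initialization under every optimizer in Proposition~\ref{prop:inv}(b), with any schedule. It also covers SGD on whitened data. For large fixed $k$, the comparison is $O(h)$ examples against $\Omega(hd)$. At $r=\lfloor d/k^4\rfloor$ it is $O(d)$ against $\Omega(d^2)$.

The proof is in Appendix~\ref{app:same}. The two stage schedule follows \citet{damian} and \citet{ba}. \citet{mousavi} showed that a spiked covariance can help gradient methods learn single index models.

\subsection{Summary of Predictions}

When the whole dataset has at most $d$ linearly independent points, full whitening prevents generalization on every task \citep{wadia}. From there up to $n^\star/(1-\Ent_2(\epsilon))$ examples, it still prevents generalization on some tasks that are easy on raw data. Beyond that size, every task in $\mathcal T$ can be learned better than chance, and Eq.~\ref{eq:main} gives the worst remaining error. Invariant second order methods face the same threshold when $h=O(d)$. For much larger $h$, each fourfold increase in width lowers $b$ by about one.

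\section{Discussion}

\paragraph{When is a dataset large enough to whiten safely?}
Without further knowledge of the task, $n$ should be compared with $d^2$ and not with $d$. Each of the roughly $d^2/2$ erased scalars may have to be recovered from labels, one bit at a time. This is a worst case statement, and on particular tasks whitening can be harmless or helpful. The network in Proposition~\ref{prop:raw} is matched to its task. The learner in Theorem~\ref{thm:upper} takes exponential time, so it shows that enough information remains without showing that a practical optimizer finds it.

\paragraph{Open directions.}
Damping by a multiple of the identity, and the pseudoinverse of a singular curvature matrix, both use the original metric. They can violate Eq.~\ref{eq:inv}, and our lower bounds do not cover them. It would be useful to know how much damping removes the gap in Theorem~\ref{thm:same}. The exact learning curve for bounded $b$ also remains open.

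\appendix

\section{Properties of the Shell Task}\label{app:shell}

For symmetric $B\ne0$ with eigenvalues $b_j$, and $z\sim N(0,I)$,
\begin{equation}\label{eq:char}
\big|\E e^{iz^\top Bz}\big|=\prod_j(1+4b_j^2)^{-1/4}\le(2\|B\|_F)^{-1/2}.
\end{equation}
We also use the Fourier series $\sq(\phi)=\sum_{j\text{ odd}}\frac{2}{\pi ij}e^{ij\phi}$. Its symmetric partial sums are uniformly bounded and converge pointwise, so expectations can be taken term by term.

\subsection{Proof of Proposition~\ref{prop:raw}}

Since $\theta^0=0$, the first step leaves $W$ unchanged. Up to a positive factor, it produces
\[
f(x)=\frac1m\sum_{l=1}^my_l\cos(\psi-\psi_l).
\]
This depends only on the labels and the diagonal of the Gram matrix.

Put $\phi=\omega\|x\|^2/\sqrt d$. Under the distortion $E$ we have $\psi=\phi+\phi_0+\zeta$. Here $\phi_0=\omega\tr(E\Lambda)/\sqrt d$ is a constant, and $\zeta$ is centered with
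\[
\E\zeta^2=\frac{2\omega^2}{d}\|\Lambda^{1/2}E\Lambda^{1/2}\|_F^2\le8\omega^2\gamma^2 .
\]
The constant $\phi_0$ cancels in $\psi-\psi_l$.

Since $\|\Lambda\|_F\ge\sqrt d$, Eq.~\ref{eq:char} gives $|\E e^{ij\phi}|\le(2|j|\omega)^{-1/2}$ for $j\ne0$. The Fourier series then gives $\E[ye^{i\phi}]=(1-2\nu)\frac{2i}{\pi}+O(\omega^{-1/2})$. Remove the $\zeta$ terms using the Lipschitz property of the cosine, and replace the sample mean by its expectation. This yields
\[
\E\Big|f(x)-(1-2\nu)\tfrac2\pi\sin\phi\Big|\le C\big(\omega\gamma+m^{-1/2}+\omega^{-1/2}\big).
\]
Along any sequence with $\omega\to\infty$, the phase $\phi$ converges in law to the uniform distribution modulo $2\pi$, because its nonzero Fourier coefficients vanish. The limiting law of $\sin\phi$ thus has no atom at zero. Hence $\sgn f(x)=\sq(\phi)$ with probability tending to one, however $d$ and $E$ vary along the sequence. \qed

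\subsection{Distant Rotations Give Nearly Uncorrelated Labels}

Write $S_U=U^\top\Lambda U$ and $c_U(z)=\sq(\omega z^\top S_Uz/\sqrt d)$.

\begin{lemma}\label{lem:far}
If $\|S_U-S_{U'}\|_F\ge t\sqrt d>0$, then $|\E\,c_U(z)c_{U'}(z)|\le C(\omega t)^{-1/2}$.
\end{lemma}

\begin{proof}
Let $S=S_U$ and $S'=S_{U'}$. They have equal Frobenius norm, so $S+S'$ and $S-S'$ are orthogonal. They are positive definite, so $\|S+S'\|_F\ge\|S-S'\|_F$. Therefore
\[
\|jS+lS'\|_F^2=\tfrac{(j+l)^2}{4}\|S+S'\|_F^2+\tfrac{(j-l)^2}{4}\|S-S'\|_F^2\ge|jl|\,t^2d .
\]
By Eq.~\ref{eq:char}, the correlation is at most $\frac{4}{\pi^2}(2\omega t)^{-1/2}\sum_{j,l\text{ odd}}|jl|^{-5/4}$ in absolute value. The sum converges.
\end{proof}

\subsection{Nearby Rotations Are Rare}

\begin{lemma}\label{lem:near}
For $d\ge2$, $t\in(0,1]$, any symmetric $S_0$, and $U$ uniform on $SO(d)$,
\[
\Pr\big(\|S_U-S_0\|_F\le t\sqrt d\big)\le(Ct)^{D_-}.
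\]
\end{lemma}

\begin{proof}
Coordinate reflections commute with $\Lambda$, so we may take $U$ uniform on $O(d)$. Add independent uniform variables on $[0,t/(2d)]$ to the diagonal of $\Lambda$. Call the result $\tilde\Lambda$, and put $\tilde S=U^\top\tilde\Lambda U$. The event in the lemma implies $\|\tilde S-S_0\|_F\le2t\sqrt d$.

We use the following formula \citep[Theorem 3.2.17]{muirhead}. If a positive definite matrix has an orthogonally invariant density $g$ in the coordinates $(S_{ij})_{i\le j}$, then its increasing eigenvalues have density
\[
v_d\,g(\diag\lambda)\prod_{i<j}(\lambda_j-\lambda_i),\qquad v_d=\frac{\pi^{d(d+1)/4}}{\prod_{j=1}^d\Gamma(j/2)} .
\]
An invariant law is determined by the law of its eigenvalues. So on its support, $\tilde S$ has density $(2d/t)^d\big/\big(v_d\prod_{i<j}(\tilde\lambda_j-\tilde\lambda_i)\big)$.

From $\Gamma(j/2)\le\sqrt\pi\,d^{(j-1)/2}$ we get $v_d^{-1}\le d^{D_-/2}$. From $\tilde\lambda_j-\tilde\lambda_i\ge(j-i)/(2d)$ we get
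\[
\prod_{i<j}(\tilde\lambda_j-\tilde\lambda_i)\ge\prod_{j=1}^d\frac{(j-1)!}{(2d)^{j-1}}\ge2^{-D_-}e^{-d^2}.
\]
A Frobenius ball of radius $2t\sqrt d$ lies in the Euclidean ball of that radius in these $D_+$ coordinates. Its volume is therefore at most $(Ct/\sqrt d)^{D_+}$. Since $D_+=D_-+d$, the probability is at most
\[
(2d/t)^d\,d^{D_-/2}\,2^{D_-}e^{d^2}\,(Ct/\sqrt d)^{D_+}\le t^{D_-}(2\sqrt d)^d\,C^{d^2}.
\]
The claim follows from $D_-\ge d^2/4$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first show that a longer block of labels has nearly full entropy, by an argument in the style of channel resolvability \citep{han}. We then pass to one label by monotonicity, as in work on all-or-nothing transitions \citep{reeves,niles}. Here and in Appendix~\ref{app:upper} we use the standard fact that a ball of radius $R$ in a $D$-dimensional normed space has an $r$-net of size at most $(1+2R/r)^D$.

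Work in the hidden rotation model, where $y_i$ is $c_U(z_i)$ flipped with probability $\nu$. Set
\[
s=(1+h/d)^{-1/2},\quad n_0=\frac{D_-\ell}{1-\Ent_2(\nu)},\quad N=\lfloor(1-\delta/2)n_0\rfloor,\quad t=\frac{2^{\delta\ell/2}}{\omega}=s\,2^{-(1-\delta/2)\ell}.
\]
Then $t\le1$ and $n_0\ge d^2\ell/4$. For large $\ell_0$ we also have $N-n\ge\delta n_0/4$.

Let $Z=z_{1:N}$ and $Y=y_{1:N}$. Write $P_U(Y\mid Z)$ for the likelihood of the labels, $p_U(V)$ for the density of $V$ given $U$, and $p(V)$ for its marginal density. For $h=0$ set $p_U=p=1$. Define
\[
\iota_Y=\log\big(2^NP_U(Y\mid Z)\big),\qquad\iota_V=\log\frac{p_U(V)}{p(V)} .
\]

\paragraph{Step 1: information in the labels.}
The variable $\iota_Y$ is a sum of $N$ independent terms. Each has mean $1-\Ent_2(\nu)$ and variance $\nu(1-\nu)\log^2\frac{1-\nu}{\nu}\le C$, read as zero when $\nu=0$. By the choice of $N$,
\begin{equation}\label{eq:iY}
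\E\big(\iota_Y-(1-\delta/2)D_-\ell\big)_+\le C\sqrt N .
\end{equation}

\paragraph{Step 2: information in the initialization.}
We claim that
\begin{equation}\label{eq:iV}
\E\big(\iota_V-D_-\log(1/s)\big)_+\le Cd^2 .
\end{equation}
Following \citet{barron}, restrict the mixture $p$ to the neighborhood $\mathcal U=\{U':\|U'-U\|\le s\}$. The exponential map sends the skew symmetric matrices of norm at most $\pi$ onto $SO(d)$, and is 1-Lipschitz on them. So $(1+2\pi/s)^{D_-}$ balls of radius $s$ suffice to cover $SO(d)$. These balls have equal measure, so $\mathcal U$ has measure at least $(s/C)^{D_-}$. By Jensen's inequality,
\[
\iota_V\le D_-\log(C/s)+\E_{U'\mid U'\in\mathcal U}\log\frac{p_U(V)}{p_{U'}(V)} .
\]
For $U'\in\mathcal U$, the eigenvalues $u_j$ of $S_{U'}^{-1/2}S_US_{U'}^{-1/2}$ lie in $[\frac12,2]$, and $\|S_U-S_{U'}\|\le4s$. Thus
\[
\mathrm{KL}(p_U\|p_{U'})=\frac{h}{2\ln2}\sum_j(u_j-1-\ln u_j)\le Ch\|S_U-S_{U'}\|_F^2\le Chds^2\le Cd^2 .
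\]
The negative part of $\log(p_U/p_{U'})$ is at most $p_{U'}/p_U$, so it has expectation at most 1 under $p_U$. The positive part therefore has expectation at most $Cd^2+1$. This proves Eq.~\ref{eq:iV}.

\paragraph{Step 3: the block of labels is nearly uniform.}
With $U'$ an independent uniform rotation,
\[
N-\Ent(Y\mid Z,V)=\E\log\E_{U'}\Big[\frac{p_{U'}(V)}{p(V)}\,2^NP_{U'}(Y\mid Z)\Big].
\]
Call $U'$ \emph{near} if $\|S_{U'}-S_U\|_F\le t\sqrt d$, and \emph{far} otherwise. Let $q=(Ct)^{D_-}$ be the bound in Lemma~\ref{lem:near}. The inner expectation equals $2^{\iota_Y+\iota_V}qR_1+R_2$, where
\[
R_1=\frac1q\,\E_{U'}\Big[\mathbf 1_{\rm near}\frac{p_{U'}(V)P_{U'}(Y\mid Z)}{p_U(V)P_U(Y\mid Z)}\Big],\qquad
R_2=\E_{U'}\Big[\mathbf 1_{\rm far}\frac{p_{U'}(V)}{p(V)}\,2^NP_{U'}(Y\mid Z)\Big].
\]
Given $U$ and $U'$, the likelihood ratio in $R_1$ has mean at most 1. Hence $\E R_1\le1$.

Given $U$, $V$ and a far $U'$, independence of the examples and Lemma~\ref{lem:far} give
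\[
\E_{Z,Y}\big[2^NP_{U'}(Y\mid Z)\big]=\big(1+(1-2\nu)^2\,\E\,c_U(z)c_{U'}(z)\big)^N\le\big(1+C2^{-\delta\ell/4}\big)^N .
\]
Since $\E_{U'}p_{U'}(V)=p(V)$, the same bound holds for $\E R_2$.

Now use the inequality
\[
\log\big(2^{\iota_Y+\iota_V}qR_1+R_2\big)\le(\iota_Y+\iota_V+\log q)_++\log(R_1+R_2).
\]
We have $\log q\le-(1-\delta/2)D_-\ell-D_-\log(1/s)+Cd^2$, so Eqs.~\ref{eq:iY} and~\ref{eq:iV} bound the first term. Jensen's inequality bounds the second. The result is
\begin{equation}\label{eq:block}
N-\Ent(Y\mid Z,V)\le C\big(\sqrt N+d^2+N2^{-\delta\ell/4}\big).
\end{equation}

\paragraph{Step 4: the test label is nearly uniform.}
Let $\Delta_j=1-\Ent(y_{j+1}\mid y_{1:j},z_{1:j+1},V)\ge0$. The examples are exchangeable given $V$, and conditioning reduces entropy, so $\Delta_j$ is nondecreasing. Later inputs are independent of $V$ and of all earlier examples. By the chain rule, the left side of Eq.~\ref{eq:block} is therefore $\sum_{j=0}^{N-1}\Delta_j\ge(N-n)\Delta_n$. Hence
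\[
\Delta_n\le\frac C\delta\big(\ell^{-1/2}+2^{-\delta\ell/4}\big)\le\delta^2
\]
once $\ell_0$ is large enough in terms of $\delta$.

By Lemma~\ref{lem:hidden} and data processing, $\MI(\ftest;y\mid\Ytr)\le\Delta_n\le\delta$. Let $u$ be the probability that $y_{n+1}=1$ given $(y_{1:n},z_{1:n+1},V)$. Pinsker's inequality gives $(u-\frac12)^2\le1-\Ent_2(u)$. Every predictor thus has error at least $\frac12-\E|u-\frac12|\ge\frac12-\sqrt{\Delta_n}\ge\frac12-\delta$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $s=(1+h/d)^{-1/2}$, so that $2^b=s/\gamma$. Split the training set into batches of sizes $m_0$, $d^2$ and $T$.

\paragraph{Invariant coordinates.}
We construct a positive semidefinite $G$ that becomes $A^{-\top}GA^{-1}$ under the substitution in Eq.~\ref{eq:inv}. Except with probability $4\kappa^3d^2/m_0+2e^{-d/2}$, it will be invertible and satisfy
\begin{equation}\label{eq:good}
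\|G\|\le c_\kappa,\qquad\|G^{-1}-I\|\le c_\kappa s,
\end{equation}
for a constant $c_\kappa$ depending only on $\kappa$.

If $h<16d$, let $F_0$ be the mean of $x_ix_i^\top$ over the first batch. Put $G=F_0^{-1}$, or $G=0$ if $F_0$ is singular. Property (i) gives $\E\|F_0-\E F_0\|_F^2\le\kappa d^2/m_0$. By Markov's inequality, the spectrum of $F_0$ lies in $[1/(2\kappa),2\kappa]$ except with probability $4\kappa^3d^2/m_0$. Since $s\ge1/5$, Eq.~\ref{eq:good} follows.

If $h\ge16d$, put $G=W^{0\top}W^0/(h\tau^2)$. Except with probability $2e^{-d/2}$, all singular values of $W^0/(\tau\sqrt h)$ are within $2\sqrt{d/h}\le\frac12$ of 1 \citep[Theorem II.13]{davidson}. Since $\sqrt{d/h}\le2s$, Eq.~\ref{eq:good} follows again.

Let $M=OG^{1/2}$, with $O$ an independent uniform orthogonal matrix. The law of $MX$ over $O$ is unchanged by the substitution in Eq.~\ref{eq:inv}. From here on the learner uses only $MX$ and $\Ytr$, so it is in $\Inv_h$.

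\paragraph{One expert for each metric.}
Let $\mathcal N$ be a fixed $(\gamma/c_\kappa)$-net of the symmetric matrices $S$ with $\|S-I\|\le c_\kappa s$. We can take $|\mathcal N|\le(1+2c_\kappa^2s/\gamma)^{D_+}$. Expert $S\in\mathcal N$ runs the Gram learner of property (ii), trained on the second batch, with the inner products $(Mx)^\top S(Mx')$. If $S$ is not positive definite, the expert predicts $+1$.

When Eq.~\ref{eq:good} holds, some $S^\circ\in\mathcal N$ is within $\gamma/c_\kappa$ of $OG^{-1}O^\top$. Then $M^\top S^\circ M=I+E$ with $\|E\|\le\gamma$. Both $S^\circ$ and $E$ are determined by $(G,O)$, which is independent of the last two batches. Given $(G,O)$, expert $S^\circ$ therefore makes at most $\epsilon T$ mistakes on the third batch in expectation.

\paragraph{Combining the experts.}
For completeness we repeat the argument of \citet{vovk} and \citet{cesa}. Process the third batch in order. Give every expert initial weight 1, and multiply its weight by $\beta$ after each mistake.

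In a given round, let $w_\pm$ be the factor by which the total weight would be multiplied if the label were $\pm1$. Then $w_\pm\le1$ and $w_++w_-=1+\beta$. With $c=1/\big(2\log\frac{2}{1+\beta}\big)$, the arithmetic-geometric mean inequality gives
\[
c\log(1/w_+)+c\log(1/w_-)\ge1 .
\]
Predict $+1$ with probability $\min\{1,c\log(1/w_-)\}$. For either label $y$, the probability of a mistake is then at most $c\log(1/w_y)$.

If $S^\circ$ makes $L$ mistakes, the final total weight is at least $\beta^L$. The $T$ mistake probabilities therefore sum to at most $c\big(\log|\mathcal N|+L\log(1/\beta)\big)$.

To label the test input, choose a round uniformly at random and apply this prediction rule with the weights from the start of that round. The test example has the same law as the example of that round, and both are independent of everything earlier. The test error is thus the expected average mistake probability. Using $\E[L\mid G,O]\le\epsilon T$, and adding the probability that Eq.~\ref{eq:good} fails, proves the theorem. \qed

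\section{Proof of Theorem~\ref{thm:same}}\label{app:same}

Write $x=\Sigma^{1/2}z$, so that $\Pi x=\Pi z$. We use $\sigma^2\le k^{-2}$, $\tr\Sigma\le2k^2r$ and $t_r\le2r$. By Stirling's formula, the density $p_r$ of $\chi^2_r$ is at most $C/\sqrt r$ for $r\ge2$.

\subsection{Gradient Descent}

We have $\E\sum_{i\le m}\|W^0x_i\|^2=m\tau^2h\tr\Sigma\le1/k$. Except with probability $1/k$, all initial outputs on the first batch therefore lie in $[-2,-1)$. Only the positive examples then contribute to the hinge loss. With $\eta=k^2$, the step gives
\[
W^1=W^0(I+2\eta F_+),\qquad F_+=\frac1m\sum_{i\le m:\,y_i=1}x_ix_i^\top .
\]
By symmetry, $\E F_+=c_+\Pi+\frac12\sigma^2(I-\Pi)$, where $c_+=\E[\chi_r^2\mathbf 1\{\chi^2_r>t_r\}]/r\in[\frac12,1]$. Put
\[
R=c_+^{-1}\Big(F_++\frac{I}{2\eta}\Big)\Sigma^{1/2},\qquad Q=\frac{R^\top W^{0\top}W^0R}{h\tau^2}.
\]
The matrix $R$ is independent of $W^0$. On the event above, $\|W^1x\|^2$ is a positive multiple of $z^\top Qz$.

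\paragraph{The learned quadratic form is close to $\Pi$.}
Separating the fluctuation of $F_+$ from the two bias terms gives
\[
\E\|R-\Pi\|_F^2\le C\Big(\frac{\E\|x\|^4}{m}+\sigma^6d+\frac{\tr\Sigma}{\eta^2}\Big)\le\frac{Cr}{k},
\]
where we used $\E\|x\|^4\le3(\tr\Sigma)^2$. So $\|R-\Pi\|_F\le k^{-1/4}\sqrt r$ except with probability $Ck^{-1/2}$.

By Chevet's inequality, the $d\times m$ input matrix has expected norm at most $C(\sqrt m+\sqrt{\tr\Sigma})\le C\sqrt m$. Gaussian concentration then gives $\|F_+\|\le C$, and so $\|R\|\le C$, except with probability $e^{-m/2}$. See \citet{vershynin} for both tools. On these events,
\[
\|R^\top R-\Pi\|_F=\|R^\top(R-\Pi)+(R-\Pi)^\top\Pi\|_F\le Ck^{-1/4}\sqrt r .
\]
Given such an $R$, the matrix $Q$ is the sample second moment of $h$ independent $N(0,R^\top R)$ vectors. Hence $\E\|Q-R^\top R\|_F^2\le2\|R\|_F^4/h\le32r/k$. Altogether, except with probability $Ck^{-1/2}$,
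\begin{equation}\label{eq:Q}
\|Q-\Pi\|_F\le Ck^{-1/4}\sqrt r .
\end{equation}

\paragraph{The readout generalizes.}
Condition on a first stage for which all these events hold. For a fresh $z$, let
\[
u=\frac{\|\Pi z\|^2-t_r}{\sqrt r},\qquad v=\frac{z^\top Qz-\tr Q+r-t_r}{\sqrt r}.
\]
Then $y=\sgn u$, and Eq.~\ref{eq:Q} gives $\E(u-v)^2=2\|Q-\Pi\|_F^2/r\le Ck^{-1/2}$. The function $k^{1/8}v$ is realized by some $\theta$. Its population hinge loss is at most
\[
\Pr(|u|\le k^{-1/8})+k^{1/8}\,\E|u-v|\le Ck^{-1/8}.
\]
This $\theta$ does not depend on the second batch. The trained readout therefore has expected empirical hinge loss at most $Ck^{-1/8}$, and this also bounds its expected training error. Thresholds of one fixed feature, with either sign, have VC dimension at most 2. So the expected test error exceeds the expected training error by at most $C/\sqrt m$ \citep[Chapter 8]{vershynin}. Adding the failure probabilities proves (a).

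\subsection{Invariant Learners}

We bound the three quantities in Theorem~\ref{thm:general}, for $\rho(z)=\sgn(\|\Pi z\|^2-t_r)$.

\paragraph{Anisotropy.}
All eigenvalues of $\Sigma$ are at least $\sigma^2$, and $\bar\lambda\le\sigma^2(1+k^{-2})$. Hence $a(\Sigma)\le Cd/k^2$ and $h\,a(\Sigma)\le Crd/k$.

\paragraph{Radial baseline.}
Apply the labeling rule to $\lfloor d/r\rfloor$ disjoint blocks of $r$ coordinates. The results are independent fair signs, each with the same conditional mean given $\|z\|$. Their average has that conditional mean too. Hence $\E\big|\E[\rho(z)\mid\|z\|]\big|\le\lfloor d/r\rfloor^{-1/2}\le k^{-2}$, and $e_{\rm rad}\ge\frac12-k^{-2}$.

\paragraph{Sensitivity.}
Write $U\in SO(d)$ as $e^B$, with $B$ skew symmetric and $\|B\|_F\le\frac\pi2\|U-I\|_F$. Let $\varphi$ be smooth and nondecreasing, and equal to $\sgn$ outside a small interval around zero. Put $\rho_\varphi(z)=\varphi(\|\Pi z\|^2-t_r)$. Differentiate along $e^{tB}$, and use rotation invariance of $z$ together with $z^\top\Pi B\Pi z=0$. This gives
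\[
\E|\rho_\varphi(Uz)-\rho_\varphi(z)|\le2\,\E\big[\varphi'(\|\Pi z\|^2-t_r)\,|z^\top\Pi B(I-\Pi)z|\big].
\]
Given $\|\Pi z\|^2=u$, the last factor has second moment at most $(u/r)\|B\|_F^2$. The right side is therefore at most
\[
2\|B\|_F\int\varphi'(u-t_r)\sqrt{u/r}\;p_r(u)\,du .
\]
As the interval shrinks, this tends to $4\|B\|_F\sqrt{t_r/r}\,p_r(t_r)\le C\|B\|_F/\sqrt r$. By dominated convergence on the left, $\xi\le C/\sqrt r$.

\medskip
For $n\le rd/k$, Theorem~\ref{thm:general} now gives
\[
\err_n(\A,P)\ge\frac12-k^{-2}-C\sqrt{\frac{n+rd/k}{rd}}\ge\frac12-Ck^{-1/2},
\]
which proves (b). \qed

\end{document}
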